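\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[The set of norm retrievable real frames]{The dimension and the components of the set of norm retrievable real frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\le m\le 2n-2$, the norm retrievable frames $\{x_i\}_{i=1}^m$ in $\RR^n$ are known not to be dense. We prove that they form a set of codimension exactly
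\[
\min\Big\{\tfrac12 n(n+1)-m,\ \tfrac12(2n-1-m)(3m-2n)\Big\},
\]
and we find all irreducible components of its Zariski closure. We also show that, contrary to a published statement, a frame in this range can fail norm retrieval and still be a limit of norm retrievable frames. We give a linear condition under which the failure survives all small perturbations, and prove that it is necessary when no $d$-dimensional subspace, $d\ge1$, contains $2d$ of the vectors. For generic fusion frames of total dimension at most $2n-2$, norm retrieval is shown to be equivalent to the identity lying in the span of the projections. Examples show that the hypotheses are needed.
\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin \cite{BCE} asked when the magnitudes of the frame coefficients determine a vector up to sign, and found that in $\RR^n$ this takes $2n-1$ vectors. Norm retrieval, introduced in \cite{BCCJW}, asks only for the length of the vector. It can be done with as few as $n$ vectors, and it was characterized in terms of partitions of the frame in \cite{HF}; see also \cite{CGJT}.

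Almost every frame with $m\ge 2n-1$ vectors does norm retrieval. Akrami, Casazza, Hasankhani Fard and Rahimi \cite{ACHR} considered the range $m\le 2n-2$. Their main theorem states that a frame in this range which fails norm retrieval continues to fail it under all sufficiently small perturbations, and they conclude that the norm retrievable frames are not dense. Tran and Huynh \cite[Theorem 3.20]{TH} deduce from it the same statement for subspaces whose dimensions add up to at most $2n-2$. The non-density of norm retrievable frames is correct, but both perturbation statements need a further hypothesis (Example \ref{E:counter}).

Our main result, Theorem \ref{T:main}, replaces non-density by an exact description. For all $n\le m\le 2n-2$ it gives the dimension of the set of norm retrievable frames, the irreducible components of its Zariski closure, and the dimension of each component. The components of largest dimension change type at $3m=5n-1$. Theorem \ref{T:pert} is a corrected perturbation theorem, with a converse, and Section \ref{s:fusion} treats fusion frames.

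These results rest on a splitting theorem for arbitrary families of vectors (Theorem \ref{T:split}). For full spark frames with $m\le 2n-2$ it is dual to a result of Saint-Donat \cite{SD}, reproved and extended by Jung and Park \cite{JP}: the quadrics through at most $2n-2$ points in linearly general position in $\mathbb P^{n-1}$ are spanned by products of linear forms. That case accounts for only one of our components, and when $3m>5n-1$ it is not a largest one. The use of matroid theory to study quadrics through points which are not in general position, under counting conditions like those below, goes back to Eisenbud and Koh \cite{EK}.

We now fix notation and collect the results we use. Throughout, $n\ge2$ and $[m]=\{1,\dots,m\}$. A family $X=\{x_i\}_{i=1}^m$ in $\RR^n$ is regarded as a point of $\RR^{n\times m}$. For $S\subset[m]$ we write $X_S=\{x_i\}_{i\in S}$ and $V_S=\spn X_S$. The identity matrix is $I$. For a subspace $U\subset\RR^n$, the symmetric matrices with range in $U$ form a space $\Sym(U)$ of dimension $\binom{\dim U+1}{2}$.

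\begin{definition}
A family $X$ in $\RR^n$ is a \textbf{frame} if it spans $\RR^n$. A frame is \textbf{full spark} if any $n$ of its vectors are independent. The family does \textbf{phase retrieval} if the equalities $|\langle x,x_i\rangle|=|\langle y,x_i\rangle|$, $i\in[m]$, imply $x=\pm y$. It does \textbf{norm retrieval} if they imply $\|x\|=\|y\|$.
\end{definition}

The basic result on phase retrieval is from \cite{BCE}.

\begin{theorem}\label{T:BCE}
A family of $2d-1$ vectors in $\RR^d$ does phase retrieval if and only if it is full spark. No smaller family does phase retrieval.
\end{theorem}

It is convenient to consider all the quadratic forms which a family recovers.

\begin{definition}
$L(X)$ is the space of symmetric matrices $A$ such that $\langle Ax,x\rangle=\langle Ay,y\rangle$ whenever $|\langle x,x_i\rangle|=|\langle y,x_i\rangle|$ for all $i$.
\end{definition}

Thus $X$ does norm retrieval if and only if $I\in L(X)$. The usual substitution $u=x+y$, $v=x-y$ shows that a symmetric matrix $A$ is in $L(X)$ if and only if
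\begin{equation}\label{e:uv}
u^TAv=0\quad\text{whenever}\quad \langle u,x_i\rangle\langle v,x_i\rangle=0\ \text{ for all } i.
\end{equation}
From the definition and \eqref{e:uv},
\begin{equation}\label{e:between}
\spn\{x_ix_i^T\}_{i=1}^m\subset L(X)\subset\Sym(V_{[m]}),
\end{equation}
and the second inclusion is an equality exactly when $X$ does phase retrieval in its span. Also $L(TX)=TL(X)T^T$ for every invertible $T$.

The next theorem is due to Rado \cite{Ra}, in the form given by Perfect \cite{Pe}.

\begin{theorem}\label{T:Rado}
Let $A_1,\dots,A_p$ be nonempty subsets of a finite dimensional vector space. The largest dimension of $\spn\{a_1,\dots,a_p\}$ with $a_l\in A_l$ is
\[
\min_{K\subset[p]}\Big(\dim\spn\bigcup_{l\in K}A_l+p-|K|\Big).
\]
\end{theorem}

Finally, we use these standard facts from \cite{BCR}. A set defined by polynomial conditions and quantifiers, such as the set of norm retrievable families, is semialgebraic. A semialgebraic set has the same dimension as its Zariski closure. In particular, a semialgebraic subset of a Euclidean space or of a product of Grassmannians which has empty interior is nowhere dense and has measure zero. If all nonempty fibers of a semialgebraic map have dimension $e$, then the dimension of the image is that of the domain minus $e$.

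\section{Sparse systems of subspaces}

This section contains the linear algebra behind the paper. The induction requires two different spaces, so let $V$ and $W$ be finite dimensional real vector spaces.

\begin{definition}
A \textbf{system} is a finite family $\{(V_j,W_j)\}_{j\in\Lambda}$ of pairs of nonzero subspaces $V_j\subset V$, $W_j\subset W$. The \textbf{weight} of the $j$th pair is $w_j=\dim V_j+\dim W_j-1$. For $K\subset\Lambda$ put $V_K=\sum_{j\in K}V_j$, $W_K=\sum_{j\in K}W_j$ and $w(K)=\sum_{j\in K}w_j$. The system is \textbf{sparse} if
\[
w(K)\le\dim V_K+\dim W_K-1\quad\text{for all nonempty }K\subset\Lambda,
\]
and \textbf{strictly sparse} if this inequality is strict whenever $|K|\ge2$. A pair of functionals $(u,v)\in V^*\times W^*$ is \textbf{annihilating} if for each $j$ either $u(V_j)=0$ or $v(W_j)=0$.
\end{definition}

Projections in this section need not be orthogonal.

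\begin{lemma}\label{L:proj}
Let $V_0\subset V$ and $W_0\subset W$ be subspaces and let $\Gamma\subset\Lambda$. Assume that for all $K\subset\Gamma$,
\begin{equation}\label{e:hall}
w(K)\le\dim(V_0+V_K)-\dim V_0+\dim(W_0+W_K)-\dim W_0.
\end{equation}
Then there are subspaces $V_j'\subset V_j$ and $W_j'\subset W_j$, $j\in\Gamma$, with $\dim V_j'+\dim W_j'=w_j$, such that the sums $V_0+\sum_jV_j'$ and $W_0+\sum_jW_j'$ are direct. Hence there are projections $\pi$ of $V$ onto $V_0$ and $\rho$ of $W$ onto $W_0$ which vanish on all $V_j'$ and on all $W_j'$, respectively. They satisfy
\begin{equation}\label{e:kill}
\pi V_j=0\quad\text{or}\quad\rho W_j=0,\qquad\text{for each }j\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_j$ be the image of $(V_j\times\{0\})\cup(\{0\}\times W_j)$ in $(V/V_0)\oplus(W/W_0)$. Apply Theorem \ref{T:Rado} to the list in which $A_j$ occurs $w_j$ times. By \eqref{e:hall} we can select $w_j$ vectors from each $A_j$ so that all the selected vectors are independent. Lift those selected from $A_j$ to $V_j$ or to $W_j$, and let $V_j'$ and $W_j'$ be the spans of the lifts. The sums are then direct. Since $w_j=\dim V_j+\dim W_j-1$, either $V_j'=V_j$ or $W_j'=W_j$, which gives \eqref{e:kill}.
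\end{proof}

\begin{lemma}\label{L:direct}
For each index $t$ of a sparse system there are projections $\pi$ onto $V_t$ and $\rho$ onto $W_t$ such that $\pi V_j=0$ or $\rho W_j=0$ for each $j\ne t$. Consequently the sum $\sum_jV_j\otimes W_j$ is direct.
\end{lemma}

\begin{proof}
Take $V_0=V_t$, $W_0=W_t$ and $\Gamma=\Lambda\setminus\{t\}$. Then \eqref{e:hall} is the sparsity inequality for $K\cup\{t\}$. The map $\pi\otimes\rho$ is the identity on $V_t\otimes W_t$ and vanishes on the other summands.
\end{proof}

In the language of operator spaces \cite{La}, the next theorem says that $\sum_jV_j\otimes W_j$ is reflexive.

\begin{theorem}\label{T:refl}
Let $\{(V_j,W_j)\}_{j\in\Lambda}$ be strictly sparse and let $G\in V\otimes W$. If $(u\otimes v)(G)=0$ for every annihilating pair $(u,v)$, then $G$ belongs to $\cS=\sum_{j\in\Lambda}V_j\otimes W_j$.
\end{theorem}

\begin{proof}
We use induction on $\dim V+|\Lambda|$. If $\Lambda$ is empty, every pair is annihilating and $G=0$. Otherwise fix $t\in\Lambda$ and $0\ne x\in V_t$. A bar will denote images modulo $\RR x$. Strict sparsity for $\{j,t\}$ gives $V_j\cap V_t=0$, so $\dim\bar V_j=\dim V_j$ for $j\ne t$.

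\smallskip
\emph{Step 1: Passing to $V/\RR x$.} Call a nonempty set $J\subset\Lambda\setminus\{t\}$ critical if $w(J)\ge\dim\bar V_J+\dim W_J-1$. Singletons are critical, with equality. If $J$ is critical and $|J|\ge2$, strict sparsity forces
\begin{equation}\label{e:crit}
x\in V_J\quad\text{and}\quad w(J)=\dim V_J+\dim W_J-2.
\end{equation}
So every critical set satisfies
\begin{equation}\label{e:crit2}
w(J)=\dim\bar V_J+\dim W_J-1.
\end{equation}
Let $\cJ$ be a partition of $\Lambda\setminus\{t\}$ into as few critical sets as possible. Form a new system from the pairs $(\bar V_J,W_J)$, $J\in\cJ$, together with $(\bar V_t,W_t)$ if $\bar V_t\ne0$. The weights of these pairs are $w(J)$ and $w_t-1$.

The new system is strictly sparse. Indeed, take at least two of its pairs, and let $K\subset\Lambda$ be the union of their index sets. If $t\notin K$, their total weight is $w(K)$, and $K$ is not critical by the choice of $\cJ$. If $t\in K$, their total weight is
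\[
w(K)-1\le\dim V_K+\dim W_K-3=\dim\bar V_K+\dim W_K-2.
\]
An annihilating pair for the new system lifts to one for the old system. So the induction hypothesis applies to the image of $G$ in $\bar V\otimes W$, and we obtain
\begin{equation}\label{e:G}
G\in G_t+\sum_{J\in\cJ}G_J+x\otimes W,\qquad G_t\in V_t\otimes W_t,\quad G_J\in V_J\otimes W_J.
\end{equation}

\smallskip
\emph{Step 2: Each $G_J$ lies in $\cS+x\otimes W$.} We may assume $|J|\ge2$. By \eqref{e:crit} and strict sparsity for the sets $K\cup J$, Lemma \ref{L:proj} applies with $V_0=V_J$, $W_0=W_J$ and $\Gamma=\Lambda\setminus J$. Let $V_j',W_j',\pi,\rho$ be as there.

If $(u,v)$ is annihilating for the subsystem indexed by $J$, then $(u\circ\pi,v\circ\rho)$ is annihilating for the whole system, by \eqref{e:kill}. Since $|J|<|\Lambda|$, induction gives
\[
(\pi\otimes\rho)G\in\sum_{j\in J}V_j\otimes W_j\subset\cS.
\]
We now apply $\pi\otimes\rho$ to the terms of \eqref{e:G}. It fixes $G_J$, sends $G_t$ to $0$, and maps $x\otimes W$ into itself because $\pi x=x$. Let $K\in\cJ$, $K\ne J$, and put $V_K'=\sum_{j\in K}V_j'$ and $W_K'=\sum_{j\in K}W_j'$. By \eqref{e:crit2},
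\[
\dim V_K'+\dim W_K'=w(K)=\dim\bar V_K+\dim W_K-1.
\]
As $x\in V_J$ and $V_J\cap V_K'=0$, the space $V_K'$ injects into $\bar V_K$. Therefore either $W_K'=W_K$, and then $\rho W_K=0$, or $V_K\subset V_K'+\RR x$, and then $\pi V_K\subset\RR x$. In both cases $(\pi\otimes\rho)G_K\in x\otimes W$. It follows that $G_J\in(\pi\otimes\rho)G+x\otimes W\subset\cS+x\otimes W$.

\smallskip
\emph{Step 3: The rank one case.} Elements of $\cS$ satisfy the hypothesis on $G$. So by Steps 1 and 2 we may assume that $G=x\otimes z$, and it suffices to show that $z\in W_t$. Suppose not. By strict sparsity for the sets $K\cup\{t\}$, Lemma \ref{L:proj} applies with $V_0=V_t$, $W_0=W_t+\RR z$ and $\Gamma=\Lambda\setminus\{t\}$. Let $\pi,\rho$ be the resulting projections, and choose functionals with $u(x)=v(z)=1$ and $v(W_t)=0$. The pair $(u\circ\pi,v\circ\rho)$ is annihilating and takes the value $1$ on $G$, a contradiction.
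\end{proof}

From now on $V=W=\RR^n$. We identify $x\otimes y$ with $xy^T$ and functionals with vectors, so that $(u\otimes v)(G)=u^TGv$ and $(\pi\otimes\rho)G=\pi G\rho^T$.

\section{Crowded sets and norm retrievability}

The subfamilies which matter are those with enough vectors to do phase retrieval in their own span.

\begin{definition}
For a family $X=\{x_i\}_{i=1}^m$ and $S\subset[m]$ let
\[
\delta(S)=2\dim V_S-|S|.
\]
A nonempty set $S$ is \textbf{crowded} if $\delta(S)\le1$. The family is \textbf{lean} if $\delta(S)\ge1$ for all nonempty $S$.
\end{definition}

Singletons are always crowded. The function $\delta$ is submodular:
\begin{equation}\label{e:sub}
\delta(S\cup S')+\delta(S\cap S')\le\delta(S)+\delta(S').
\end{equation}

\begin{lemma}\label{L:lean}
Let $X$ be lean.
\begin{enumerate}
\item If $\cP$ is a partition of $[m]$ into crowded sets, then the sum $\sum_{F\in\cP}V_F\otimes V_F$ is direct. In particular, the matrices $x_ix_i^T$ are independent.
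\item The maximal crowded sets form a partition of $[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The pair $(V_F,V_F)$ has weight $|F|$. Since $X$ is lean, these pairs form a sparse system, and Lemma \ref{L:direct} applies.

(2) By \eqref{e:sub}, the union of two intersecting crowded sets is crowded.
\end{proof}

The following splitting theorem makes no assumption of general position.

\begin{theorem}\label{T:split}
Let $X=\{x_i\}_{i=1}^m$ be vectors in $\RR^n$, not all zero, and let $\cP$ be a partition of $[m]$ into as few crowded sets as possible. Then
\[
L(X)=\bigoplus_{F\in\cP}L(X_F).
\]
In particular, $X$ does norm retrieval if and only if $I=\sum_{F\in\cP}A_F$ with $A_F\in L(X_F)\subset\Sym(V_F)$.
\end{theorem}

\begin{proof}
No $V_F$ is zero, since such a block could be merged with another one. If $S$ is a union of at least two blocks, then $S$ is not crowded, so
\[
\sum_{F\in\cP,\ F\subset S}(2\dim V_F-1)\le|S|\le2\dim V_S-2.
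\]
Thus $\{(V_F,V_F)\}_{F\in\cP}$ is strictly sparse.

Clearly $L(X_F)\subset L(X)$. Let $A\in L(X)$. By \eqref{e:uv} and Theorem \ref{T:refl}, $A=\sum_FA_F$ with $A_F\in V_F\otimes V_F$. This expression is unique by Lemma \ref{L:direct}, so each $A_F$ is symmetric. Fix $F$ and take the projections $\pi,\rho$ onto $V_F$ from that lemma, so that $A_F=\pi A\rho^T$. If $\langle u,x_i\rangle\langle v,x_i\rangle=0$ for $i\in F$, then $\langle\pi^Tu,x_i\rangle\langle\rho^Tv,x_i\rangle=0$ for all $i\in[m]$. Hence $u^TA_Fv=(\pi^Tu)^TA(\rho^Tv)=0$, and $A_F\in L(X_F)$.
\end{proof}

A family with $I\in\spn\{x_ix_i^T\}$ does norm retrieval, and the converse is false in general \cite[Section 5]{BCCJW}. The theorem gives a case in which it holds.

\begin{corollary}\label{C:span}
If the vectors $x_i$ are nonzero and the only crowded sets are the singletons, then $X$ does norm retrieval if and only if $I\in\spn\{x_ix_i^T\}_{i=1}^m$.
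\end{corollary}

This includes the full spark frames with $m\le2n-2$, which is the case dual to Saint-Donat's result.

\section{Perturbations of frames}

We say that $X$ \textbf{fails norm retrieval stably} if there is an $\epsilon>0$ such that every family $\{y_i\}_{i=1}^m$ with $\sum_i\|x_i-y_i\|<\epsilon$ fails norm retrieval. The main theorem of \cite{ACHR} asserts that failure is always stable for frames with $m\le2n-2$. For every $m>n$ there is a counterexample.

\begin{example}\label{E:counter}
Let $\{e_i\}_{i=1}^n$ be the canonical basis and let $m>n$. Let $X$ consist of $m-n+1$ copies of $e_1$, followed by $e_1+e_2,e_3,\dots,e_n$. Every vector of this frame is orthogonal to $u=e_2$ or to $v=e_1-e_2$, and $\langle u,v\rangle\ne0$. By \eqref{e:uv}, $X$ fails norm retrieval.

Replace one copy of $e_1$ by $e_1+\eta e_2$, where $0<\eta<1$. The vectors $e_1$, $e_1+\eta e_2$, $e_1+e_2$ do phase retrieval in $\spn\{e_1,e_2\}$, so the new frame does norm retrieval. The lines spanned by these vectors also give a counterexample to \cite[Theorem 3.20]{TH}.
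\end{example}

The gap in the argument of \cite{ACHR} is that a dependent subfamily can span a space of larger dimension after perturbation. To state a correct version, put
\[
\Sigma(X)=\sum_{F\text{ crowded}}\Sym(V_F).
\]
By Theorem \ref{T:split}, $L(X)\subset\Sigma(X)$.

\begin{theorem}\label{T:pert}
Let $X$ be a frame for $\RR^n$.
\begin{enumerate}
\item If $I\notin\Sigma(X)$, then $X$ fails norm retrieval stably.
\item If $X$ is lean and $I\in\Sigma(X)$, then $X$ is a limit of norm retrievable frames.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\{y_i^k\}_{i=1}^m$, $k=1,2,\dots$, be norm retrievable families converging to $X$. We show that $I\in\Sigma(X)$.

Adding one index raises $\delta$ by at most $1$. So if $\delta(S)<0$ for some $S$, then all the sets $S\cup\{i,j\}$ are crowded. In this case $\Sigma(X)$ contains every $x_ix_j^T+x_jx_i^T$, and hence every symmetric matrix. We may therefore assume $\delta\ge0$.

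Let $E$ be a maximal set with $\delta(E)=0$, possibly empty, and let $P$ be the orthogonal projection onto $V_E^\perp$. For nonempty $Q\subset E^c$,
\begin{equation}\label{e:quot}
2\dim PV_Q-|Q|=\delta(E\cup Q)\ge1,
\end{equation}
so $\{Px_i\}_{i\in E^c}$ is lean. Theorem \ref{T:Rado}, applied to the sets $\{(x_i,0),(0,x_i)\}$, $i\in E$, gives a partition $E=E_1\cup E_2$ with $X_{E_1}$ and $X_{E_2}$ independent. (This is the Rado--Horn theorem.) Both are bases of $V_E$, because $|E|=2\dim V_E$. For large $k$ let $\pi_k$ and $\rho_k$ be the projections onto $V_E^\perp$ with kernels $\spn\{y_i^k\}_{i\in E_1}$ and $\spn\{y_i^k\}_{i\in E_2}$. Both converge to $P$.

For nonempty $Q\subset E^c$ put
\[
V_Q^k=\spn\{\pi_ky_i^k\}_{i\in Q},\qquad W_Q^k=\spn\{\rho_ky_i^k\}_{i\in Q}.
\]
For large $k$ these have dimension at least $\dim PV_Q$. Let $\cQ$ be a partition of $E^c$, with as few blocks as possible, into sets satisfying
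\begin{equation}\label{e:Q}
|Q|\ge\dim V_Q^k+\dim W_Q^k-1.
\end{equation}
Passing to a subsequence, we may assume that $\cQ$ does not depend on $k$. By minimality, $\{(V_Q^k,W_Q^k)\}_{Q\in\cQ}$ is strictly sparse. If $(u,v)$ is annihilating for it, then $\langle\pi_k^Tu,y_i^k\rangle\langle\rho_k^Tv,y_i^k\rangle=0$ for all $i\in[m]$, and norm retrieval gives $u^T\pi_k\rho_k^Tv=0$. By Theorem \ref{T:refl},
\begin{equation}\label{e:lim}
\pi_k\rho_k^T\in\sum_{Q\in\cQ}V_Q^k\otimes W_Q^k.
\end{equation}

Comparing \eqref{e:quot} with \eqref{e:Q}, we find that $\delta(E\cup Q)=1$ and $\dim V_Q^k=\dim W_Q^k=\dim PV_Q$ for $Q\in\cQ$. So $V_Q^k$ and $W_Q^k$ have bases converging to a basis of $PV_Q$. The sum $\sum_QPV_Q\otimes PV_Q$ is direct by Lemma \ref{L:lean}, and it is therefore the limit of the spaces in \eqref{e:lim}. Letting $k\to\infty$ and taking symmetric parts,
\[
P\in\sum_{Q\in\cQ}\Sym(PV_Q)\subset\sum_{Q\in\cQ}\Sym(V_{E\cup Q})\subset\Sigma(X).
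\]
Since $I-P\in\Sym(V_E)\subset\Sigma(X)$, we have $I\in\Sigma(X)$.

(2) The maximal crowded sets $F$ partition $[m]$, each has $2\dim V_F-1$ elements, and $\Sigma(X)=\sum_F\Sym(V_F)$. An arbitrarily small perturbation of each $X_F$ inside $V_F$ makes it full spark in $V_F$. By Theorem \ref{T:BCE}, the perturbed family $Y$ has $L(Y)\supset\Sigma(X)$, so it does norm retrieval.
\end{proof}

We can now say for which lean frames the conclusion of \cite{ACHR} holds in every coordinate system. The use of invertible operators follows \cite[Theorem 4.8]{BCCJW}.

\begin{corollary}
For a lean frame $X$ the following are equivalent:
\begin{enumerate}
\item $X_F$ is full spark in $V_F$ for every maximal crowded set $F$.
\item For every invertible $T$, if $TX$ fails norm retrieval, then it fails stably.
\end{enumerate}
\end{corollary}

\begin{proof}
The maximal crowded sets form a partition to which Theorem \ref{T:split} applies. So by Theorem \ref{T:BCE}, (1) is equivalent to $L(X)=\Sigma(X)$. If this holds, then also $L(TX)=\Sigma(TX)$, and (2) follows from Theorem \ref{T:pert}(1). Suppose it does not hold. Since $\Sigma(X)$ contains the positive definite matrix $\sum_ix_ix_i^T$, it contains a positive definite $H\notin L(X)$. Then $H^{-1/2}X$ fails norm retrieval, and by Theorem \ref{T:pert}(2) it does not fail stably.
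\end{proof}

\begin{example}\label{E:lean}
Repeated vectors are not needed for unstable failure. In $\RR^4$ the frame
\[
e_1,\quad e_2,\quad e_1+e_2,\quad e_2+e_3,\quad e_1+e_2+e_3,\quad e_4
\]
is lean. It fails norm retrieval, as $u=e_3$ and $v=e_2-e_3$ show. Its first five vectors form a crowded set with span $e_4^\perp$. So $I\in\Sigma(X)$, and the frame is a limit of norm retrievable frames.
\end{example}

\section{Norm retrievable fusion frames}\label{s:fusion}

Subspaces $\{W_i\}_{i=1}^p$ of $\RR^n$, with orthogonal projections $P_i$, do \textbf{norm retrieval} if $\|P_ix\|=\|P_iy\|$ for all $i$ implies $\|x\|=\|y\|$. Weights play no role here. When $\sum_i\dim W_i=n$, this is equivalent to $\sum_iP_i=I$ by \cite[Theorem 5.5]{BCCJW}. The next theorem reaches total dimension $2n-2$.

\begin{theorem}\label{T:fusion}
Let $\{W_i\}_{i=1}^p$ be nonzero subspaces of $\RR^n$ such that
\begin{equation}\label{e:fus}
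\sum_{i\in K}\dim W_i\le2\dim\Big(\sum_{i\in K}W_i\Big)-2\quad\text{whenever }K\subset[p],\ |K|\ge2.
\end{equation}
Then the $P_i$ are independent, and $\{W_i\}_{i=1}^p$ does norm retrieval if and only if $I\in\spn\{P_i\}_{i=1}^p$. If it fails norm retrieval, so do all sufficiently close families of subspaces of the same dimensions.
\end{theorem}

\begin{proof}
We first find orthonormal bases of the $W_i$ whose union $X=\{x_a\}$ has no crowded sets other than singletons. Fix a set $S$ of at least two indices, of which $s_i$ belong to the basis of $W_i$. By Theorem \ref{T:Rado}, there are $s_i$-dimensional subspaces of the $W_i$ whose sum has dimension at least
\[
\min_{K\subset[p]}\Big(\dim\Big(\sum_{i\in K}W_i\Big)+\sum_{i\notin K}s_i\Big).
\]
The terms with $|K|\le1$ are at least $|S|$, and the others are at least $|S|/2+1$ by \eqref{e:fus}. So $\delta(S)\ge2$ after suitable rotations of the bases. This is the nonvanishing of a minor, so it holds on a dense open subset of the connected analytic manifold $\prod_iSO(W_i)$. Intersecting over $S$ gives the required $X$.

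If $y\ne0$ is parallel to no vector of $X$, then $X$ together with $y$ is lean. By Lemma \ref{L:lean},
\begin{equation}\label{e:ind}
yy^T\text{ and the matrices }x_ax_a^T\text{ are linearly independent.}
\end{equation}
In particular, the $P_i$ are independent.

If $I\in\spn\{P_i\}$, norm retrieval is immediate. Conversely, assume that the subspaces do norm retrieval. Then so does $X$, and $I=\sum_a\lambda_ax_ax_a^T$ by Corollary \ref{C:span}. Let $x_a,x_b$ be distinct vectors of the basis of one $W_i$. Rotate them in their plane through a small nonzero angle, and call the new family $X'=\{x_c'\}$. It also does norm retrieval and has only singletons as crowded sets. So $\spn\{x_c'x_c'^T\}$ contains $I$. It also contains $x_ax_a^T+x_bx_b^T$ and every $x_cx_c^T$ with $c\ne a,b$, and hence it contains $(\lambda_a-\lambda_b)x_ax_a^T$. Now \eqref{e:ind}, for $X'$ and $y=x_a$, gives $\lambda_a=\lambda_b$. Thus $I\in\spn\{P_i\}$.

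The last assertion holds because \eqref{e:fus} and the independence of $I,P_1,\dots,P_p$ are open conditions.
\end{proof}

\begin{corollary}
Let $1\le k_i\le n-1$ and $\sum_{i=1}^pk_i\le2n-2$. Among all families of subspaces of $\RR^n$ with $\dim W_i=k_i$, those which do norm retrieval form a nowhere dense set of measure zero.
\end{corollary}

\begin{proof}
The set is semialgebraic, so it is enough to show that it has empty interior. Generic subspaces satisfy $\dim\sum_{i\in K}W_i=\min\{n,\sum_{i\in K}k_i\}$, so \eqref{e:fus} holds on a dense open set. Take a family in this set which does norm retrieval, say $I=\sum_i\lambda_iP_i$ with $\lambda_1\ne0$, and let $X$ be as above. Choose a basis vector $x_a$ of $W_1$ and a unit vector $z\perp W_1$. Replace $x_a$ by $y=x_a\cos\theta+z\sin\theta$ for a small $\theta\ne0$. This replaces $P_1$ by $P_1'=P_1-x_ax_a^T+yy^T$. If the new family did norm retrieval, then $I=\mu_1P_1'+\sum_{i\ge2}\mu_iP_i$, and \eqref{e:ind} would give $\mu_1=0$. This contradicts $\lambda_1\ne0$ and the independence of the $P_i$.
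\end{proof}

The constant $-2$ in \eqref{e:fus} cannot be replaced by $-1$. The characterization would then fail for five suitable lines in $\RR^3$ \cite[Example 4.10]{CGJT}, and the stability would fail for the lines of Example \ref{E:lean}.

\section{Components and dimension of the set of norm retrievable frames}

In this section $n\le m\le2n-2$, and $\cN\subset\RR^{n\times m}$ is the set of families which do norm retrieval. All of them are frames. A bar now denotes Euclidean closure.

\begin{definition}
A partition $\cP$ of $[m]$ is \textbf{admissible} if it has at least $2n-m$ blocks and the size of each block is odd and different from $3$. We write $|F|=2d_F-1$ for $F\in\cP$, and $D=\sum_Fd_F$. The condition on the number of blocks says that $D\ge n$.

Let $\cM_\cP$ be the set of families $X$ for which there are subspaces $U_F\supset V_F$ with $\dim U_F=d_F$ and $I\in\sum_{F\in\cP}\Sym(U_F)$. Let $Z_\cP$ be the Zariski closure of $\cM_\cP$ in $\RR^{n\times m}$.
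\end{definition}

\begin{proposition}\label{P:cover}
$\cN\subset\bigcup_\cP\cM_\cP\subset\overline{\cN}$, where $\cP$ runs over the admissible partitions.
\end{proposition}

\begin{proof}
For the second inclusion, perturb each $X_F$ inside $U_F$ to a full spark frame of $U_F$ and use Theorem \ref{T:BCE}.

For the first, let $X\in\cN$ and write $I=\sum_FA_F$ as in Theorem \ref{T:split}. We refine the partition used there. If $d=\dim V_F\ge3$, keep $2d-1$ indices of $F$ as a block, with subspace $V_F$, and make the other indices singletons. If $d\le2$, break $F$ into singletons. In this case $L(X_F)=\spn\{x_ix_i^T\}_{i\in F}$. Indeed, this follows from \eqref{e:between} if $d=1$, or if $d=2$ and the vectors have at least three directions. If they have exactly two directions, they fail phase retrieval in $V_F$, so $\dim L(X_F)\le2$ and equality holds again.

To each singleton assign a line containing its vector. Then $I$ lies in the sum of the spaces $\Sym(U)$ over the assigned subspaces $U$. These subspaces must span $\RR^n$, so $D\ge n$ and the new partition is admissible.
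\end{proof}

We compute with a concrete part of $\cM_\cP$. Take a full spark Parseval frame of $D$ vectors in $\RR^n$, divide it into groups of sizes $d_F$, and replace each group by $2d_F-1$ full spark vectors of its span. Let $\cG_\cP\subset\cM_\cP$ be the set of frames obtained in this way. In formulas,
\begin{equation}\label{e:model}
x_i=B_Fc_i\quad(i\in F),\qquad\sum_{F\in\cP}B_FB_F^T=I,
\end{equation}
where $B_F$ is an $n\times d_F$ matrix, the $n\times D$ matrix $B=(B_F)_{F\in\cP}$ is full spark, and each $\{c_i\}_{i\in F}$ is full spark in $\RR^{d_F}$. Since $d_F\le n-1$, each $B_F$ is injective, and its range is $V_F$.

\begin{lemma}\label{L:model}
Every $X\in\cG_\cP$ is lean, and its crowded sets are the singletons and the blocks of $\cP$.
\end{lemma}

\begin{proof}
If $\emptyset\ne S\subset F$, then $\delta(S)=2\min\{|S|,d_F\}-|S|\ge1$, with equality exactly when $|S|=1$ or $S=F$. By \eqref{e:sub}, adding to any set a block which it meets therefore does not increase $\delta$. So it remains to show that $\delta(S)\ge2$ when $S$ is a union of $k\ge2$ blocks. In that case $\dim V_S=\min\{n,\sum_{F\subset S}d_F\}$, and $\delta(S)=\min\{2n-|S|,k\}\ge2$.
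\end{proof}

\begin{lemma}\label{L:dim}
$Z_\cP$ is irreducible, $\cG_\cP$ is Zariski dense in it, and its codimension in $\RR^{n\times m}$ is
\begin{equation}\label{e:codim}
c(\cP)=\binom{n+1}{2}-m+\frac12\sum_{F\in\cP}(d_F-1)(2n+2-3d_F).
\end{equation}
\end{lemma}

\begin{proof}
Consider triples $(B,M,C)$, where $B=(B_F)$ is an $n\times D$ matrix, $M$ is block diagonal with symmetric $d_F\times d_F$ blocks $M_F$, and $C=\{c_i\}$ with $c_i\in\RR^{d_F}$ for $i\in F$. Let $\Omega$ be the open set of triples with $BMB^T$ positive definite. If $D=n$ we also require $\det B>0$. In such a triple $B$ has rank $n$, so $M$ can be moved along a segment to the identity without leaving $\Omega$. The allowed matrices $B$ form a connected set. Hence $\Omega$ is connected.

The real analytic map
\[
\Phi(B,M,C)=\big\{(BMB^T)^{-1/2}B_Fc_i\big\}_{F\in\cP,\ i\in F}
\]
sends $\Omega$ into $\cM_\cP$. It is onto, as one sees by taking suitably oriented bases of the $U_F$ as the columns of the $B_F$. If a product of two polynomials vanishes on $\cM_\cP$, then one of them does, by the identity theorem on $\Omega$. So $Z_\cP$ is irreducible.

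The triples in which $M$ is positive definite, and $BM^{1/2}$ and all $\{c_i\}_{i\in F}$ are full spark, form a nonempty open subset of $\Omega$. It is mapped into $\cG_\cP$: use the Parseval frame $(BMB^T)^{-1/2}BM^{1/2}$ and the coefficients $M_F^{-1/2}c_i$. By the identity theorem again, a polynomial vanishing on $\cG_\cP$ vanishes on $\cM_\cP$. So $\cG_\cP$ is Zariski dense in $Z_\cP$, and the two sets have the same dimension.

The pairs $(B,C)$ allowed in \eqref{e:model} form a nonempty open subset of the product of a Stiefel manifold and a vector space. Its dimension is
\[
nD-\binom{n+1}{2}+\sum_Fd_F(2d_F-1).
\]
The frame $X$ determines the spaces $V_F$. By Lemmas \ref{L:model} and \ref{L:lean} the sum $\sum_F\Sym(V_F)$ is direct, so $X$ determines each $B_FB_F^T$. Hence the pairs giving the same frame as $(B,C)$ are $(B_FR_F,R_F^Tc_i)$ with $R_F\in O(d_F)$, subject to the open condition that $(B_FR_F)_{F}$ be full spark. Every fiber thus has dimension $\sum_F\binom{d_F}{2}$, and
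\[
\dim\cG_\cP=nD-\binom{n+1}{2}+\sum_F\frac{d_F(3d_F-1)}{2}.
\]
Subtracting from $nm$ and using $m=\sum_F(2d_F-1)$ gives \eqref{e:codim}.
\end{proof}

\begin{lemma}\label{L:distinct}
If $\cP\ne\cQ$ are admissible, then $Z_\cP\not\subset Z_\cQ$.
\end{lemma}

\begin{proof}
If $d_F\ge3$, then $2d_F-1<\binom{d_F+1}{2}$, so some positive definite matrix $H_F$ lies outside $\spn\{c_ic_i^T\}_{i\in F}$. Replacing $c_i$ by $H_F^{-1/2}c_i$, we obtain $X\in\cG_\cP$ with
\begin{equation}\label{e:out}
B_FB_F^T\notin\spn\{x_ix_i^T\}_{i\in F}\quad\text{whenever }|F|>1.
\end{equation}
On $\cM_\cQ$ we have
\[
\dim V_Q\le d_Q\quad(Q\in\cQ),\qquad
\dim\Big(\RR I+\sum_{Q\in\cQ}\Sym(V_Q)\Big)\le\sum_{Q\in\cQ}\binom{d_Q+1}{2}.
\]
The space $\Sym(V_Q)$ is spanned by the matrices $x_ix_j^T+x_jx_i^T$, $i,j\in Q$. So these conditions express the vanishing of minors, and they hold on $Z_\cQ$.

Suppose $X\in Z_\cQ$. By the first condition each $Q$ is crowded. By Lemma \ref{L:model} it is a singleton or a block of $\cP$, and $\dim V_Q=d_Q$. The sum $\sum_Q\Sym(V_Q)$ is direct by Lemma \ref{L:lean}, so the second condition shows that it contains $I$. Since $\cQ\ne\cP$, some block $F\in\cP$ with $|F|>1$ is broken into singletons in $\cQ$. Taking the component of $I$ in the summand $\Sym(V_F)$ of $\bigoplus_{F'\in\cP}\Sym(V_{F'})$ now contradicts \eqref{e:out}.
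\end{proof}

These results combine to give the main theorem.

\begin{theorem}\label{T:main}
Let $n\le m\le2n-2$, and let $\cN$ be the set of norm retrievable frames of $m$ vectors in $\RR^n$.
\begin{enumerate}
\item $\overline{\cN}=\bigcup_\cP\overline{\cM_\cP}$, the union being over the admissible partitions. A frame fails norm retrieval stably if and only if it lies outside this union.
\item The irreducible components of the Zariski closure of $\cN$ are the sets $Z_\cP$, one for each admissible partition. The codimension of $Z_\cP$ is given by \eqref{e:codim}.
\item The codimension of $\cN$ in $\RR^{n\times m}$ is
\[
\begin{cases}
\dfrac{n(n+1)}{2}-m&\text{if }3m\le5n-1,\\[3mm]
\dfrac{(2n-1-m)(3m-2n)}{2}&\text{if }3m\ge5n-1,
\end{cases}
\]
which is the smaller of these two numbers.
\end{enumerate}
In particular, the frames which fail norm retrieval stably form a dense open set of full measure.
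\end{theorem}

\begin{proof}
Part (1) follows from Proposition \ref{P:cover}. The same proposition shows that the Zariski closure of $\cN$ is $\bigcup_\cP Z_\cP$, so (2) follows from Lemmas \ref{L:dim} and \ref{L:distinct}.

For (3) we minimize $c(\cP)$. Put $r=m-n$ and $g(k)=\frac12k(2n-1-3k)$. Then
\[
c(\cP)=\binom{n+1}{2}-m+\sum_Fg(d_F-1),\qquad \sum_F(d_F-1)=m-D\le r.
\]
The function $g$ is concave, and $g(k)+g(l)-g(k+l)=3kl\ge0$ for $k,l\ge0$. Therefore
\[
\sum_Fg(d_F-1)\ge g(m-D)\ge\min\{0,g(r)\},\qquad g(r)=\tfrac12(m-n)(5n-1-3m).
\]
The value $0$ is attained by the partition into singletons. If $g(r)<0$, then $3r>2n-1$, so $r\ge2$. In that case the partition with one block of size $2r+1$ and $2n-1-m$ singletons is admissible, and it attains $g(r)$. Finally,
\[
\binom{n+1}{2}-m+g(r)=\frac{(2n-1-m)(3m-2n)}{2}.
\]
Both numbers in (3) are positive, which gives the last assertion.
\end{proof}

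The two cases in (3) correspond to two ways of recovering the norm. In the first, $\|x\|^2$ is a fixed linear combination of the numbers $\langle x,x_i\rangle^2$. In the second, $2(m-n)+1$ of the vectors do phase retrieval in a subspace of dimension $m-n+1$, and the others form an orthogonal basis of its orthogonal complement. For $m=2n-2$ and $n\ge5$ the codimension is $2n-3$, although the component containing the full spark norm retrievable frames has codimension $\binom{n-1}{2}+1$.

\begin{example}
For $10$ vectors in $\RR^6$ there are five types of components.
\[
\begin{array}{l|ccccc}
\text{block sizes}&(9,1)&(1^{10})&(7,1^3)&(5,1^5)&(5,5)\\ \hline
\text{number of components}&10&1&120&252&126\\
\text{codimension}&9&11&14&16&21
\end{array}
\]
\end{example}

For frames which are not lean, Theorem \ref{T:main}(1) still describes stable failure, but the linear condition of Theorem \ref{T:pert} is only sufficient.

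\begin{example}
Let $n=4$ and $m=5$. The frames with $x_5=0$ form a set of codimension $4$. Each of them has $I\in\Sigma(X)$, because all the sets $\{i,j,5\}$ are crowded. By Theorem \ref{T:main}, $\overline{\cN}$ has codimension $5$. So almost all of these frames fail norm retrieval stably, and leanness cannot be dropped from Theorem \ref{T:pert}(2).
\end{example}

\end{document}
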